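# Sharp Upcrossing and Variation Bounds for Gradient Algorithms on Nonconvex $C^{1+\alpha}$ Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the gradient and the cost can oscillate along stochastic gradient descent, heavy ball and Nesterov's method with a fixed momentum factor. The cost is bounded below and has an $\alpha$-Hölder gradient. The oracle is unbiased, with variance at most affine in the squared gradient norm. The stepsizes may depend on the past and satisfy $\sum_t\gamma_t^{1+\alpha}<\infty$.

We prove that, almost surely, the gradient norm makes $o(\epsilon^{-1-1/\alpha})$ upcrossings from $\epsilon/2$ to $\epsilon$, and the cost has finite variation of order $(2+2\alpha)/(2+\alpha)$. For Lipschitz gradients this order is $4/3$. When $\alpha<1$, the gradient has finite variation of order $1+1/\alpha$. None of these exponents can be lowered.

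The stepsize condition is necessary to guarantee the variation bound for the gradient. Among nonincreasing deterministic stepsizes, it is also necessary to guarantee the bound for the cost. For $\alpha=1$ and nonincreasing deterministic stepsizes, finite $2$-variation of the gradient is guaranteed if and only if $\sum_t\gamma_t^2\log\log t<\infty$.

## 1 Introduction

Many learning tasks lead to the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\tag{1}$$

where $f$ is nonconvex and only noisy gradients are available. The basic methods for (1) are stochastic gradient descent (SGD), stochastic heavy ball (SHB) and stochastic Nesterov's accelerated gradient (SNAG).

Wang and Tang [1] analyzed all three for costs that are bounded below and have an $\alpha$-Hölder gradient. Under the conditions $\sum\gamma_t=\infty$ and $\sum\gamma_t^{1+\alpha}<\infty$, they showed that almost surely $f(\mathbf x_t)$ converges and $\nabla f(\mathbf x_t)\to0$. Their argument rules out infinitely many upcrossings of $\|\nabla f(\mathbf x_t)\|$ from $\epsilon/2$ to $\epsilon$. It does not say how many upcrossings there can be, or how often the cost can rise by $\epsilon$.

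These questions can be stated through the $u$-variation of a sequence $a=(a_t)$,

$$V_u(a)=\sup_{n,\ t_0<\dots<t_n}\Big(\sum_{k=1}^{n}\|a_{t_k}-a_{t_{k-1}}\|^u\Big)^{1/u},\qquad u\ge1.\tag{2}$$

If $V_u(a)<\infty$, then $a$ converges, and it makes only $O(\epsilon^{-u})$ moves of size $\epsilon$ over disjoint time intervals. A smaller $u$ gives a stronger statement.

We find the best exponents under the hypotheses of [1], which are recalled in Section 3.1. Put $q=1+1/\alpha$. Our contributions are as follows.

- **Upcrossings.** The number $U(\epsilon)$ of upcrossings satisfies $\int_0^1\epsilon^{1/\alpha}U(\epsilon)\,d\epsilon<\infty$ and $U(\epsilon)=o(\epsilon^{-q})$ almost surely. This integral test is exact. For any deterministic stepsizes allowed in [1], every nonincreasing function that passes the test is, near zero, a lower bound for $U$ on some problem.

- **The cost.** Let $1<\rho\le1+\alpha$. If $\sum\gamma_t^\rho<\infty$, then $f(\mathbf x_t)$ almost surely has finite variation of order $2\rho/(1+\rho)$. Among nonincreasing deterministic stepsizes, this condition is also necessary for the guarantee. In particular, for $\alpha=1$ and such stepsizes, square summability is exactly the condition for a cost curve of finite $4/3$-variation.

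- **The gradient.** For $\alpha<1$, finite $q$-variation of $\nabla f(\mathbf x_t)$ is guaranteed if and only if $\sum\gamma_t^{1+\alpha}<\infty$. For $\alpha=1$, square summability is not enough. The condition $\sum\gamma_t^2\log\log t<\infty$ suffices, and it is necessary among nonincreasing deterministic stepsizes, even for $f(x)=x^2/2$.

Section 2 reviews earlier work. Section 3 proves the upper bounds, first in expectation and then almost surely. Section 4 constructs the matching examples, and Section 5 discusses what remains open.

## 2 Related Works

The upcrossing argument for nonconvex SGD goes back to Bertsekas and Tsitsiklis [2]. Wang and Tang [1] extended it to Hölder gradients, momentum and stochastic stepsizes, using the unified method of Yan et al. [3]. Hölder conditions for SGD also appear in Lei et al. [4] and Patel, Zhang and Tian [5]. Jin et al. [6] use upcrossings of the loss to prove stationarity of momentum methods. These arguments aim at convergence, for which finiteness of the number of crossings is enough.

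Almost sure rates are given by Sebbouh, Gower and Defazio [7], Liu and Yuan [8], and Hudiani [9]. For general nonconvex costs, these rates concern the smallest gradient norm seen so far. Rates for the whole trajectory use more structure, such as convexity or a Łojasiewicz inequality; see Qiu, Ma and Milzarek [10].

The closest quantitative work is on fluctuation counts. Kachurovskii [11] surveys such bounds for martingales and ergodic averages. Neri and Powell [12, 13] relate them to other quantitative forms of convergence and prove a quantitative Robbins–Siegmund theorem. Their bounds for almost supermartingales are quadratic in $1/\epsilon$. For the cost sequence of a gradient method we obtain an exponent of at most $4/3$. We know of no earlier sharp upcrossing or variation bounds in the setting of [1].

Our martingale tools are classical. Variation inequalities for martingales are due to Lépingle [14] and Pisier and Xu [15]. Taylor [16] found the iterated logarithm in the variation of Brownian motion. Qian [17] and Lewko and Lewko [18] found its counterpart for random walks. The new ingredients here are the pathwise reductions of the gradient and the cost to these tools, and the examples showing that the reductions are sharp.

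## 3 Oscillation of Stochastic Momentum Methods

### 3.1 Notations and Setup

Fix $\beta\in[0,1)$, $s\ge0$ and $\mathbf x_0\in\mathbb R^d$. The stochastic unified momentum method of [3, 1] starts from $\mathbf y_0=\mathbf x_0$ and sets

$$\mathbf y_{t+1}=\mathbf x_t-s\gamma_t\mathbf g_t,\qquad \mathbf x_{t+1}=\mathbf x_t-\gamma_t\mathbf g_t+\beta(\mathbf y_{t+1}-\mathbf y_t).\tag{3}$$

The choices $\beta=0$, $s=0$ and $s=1$ give SGD, SHB and SNAG respectively.

Following those papers, put $\mathbf p_t=\frac{\beta}{1-\beta}(\mathbf x_t-\mathbf y_t)$ and $\mathbf z_t=\mathbf x_t+\mathbf p_t$. Let $\eta_t=\gamma_t/(1-\beta)$ and $\kappa=\beta((1-\beta)s-1)$. Substitution in (3) gives $\mathbf p_0=0$ and

$$\mathbf z_{t+1}=\mathbf z_t-\eta_t\mathbf g_t,\qquad \mathbf p_{t+1}=\beta\mathbf p_t+\kappa\eta_t\mathbf g_t,\qquad \mathbf x_t=\mathbf z_t-\mathbf p_t.\tag{4}$$

Let $(\mathcal F_t)$ be a filtration, and write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. Define

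$$G_t=\|\nabla f(\mathbf x_t)\|,\qquad \boldsymbol\delta_t=\mathbf g_t-\nabla f(\mathbf x_t),\qquad \mathbf M_t=\sum_{j<t}\eta_j\boldsymbol\delta_j,\qquad L_t=\log\log(t+16).$$

We make three assumptions.

**(A.1)** The cost $f$ is differentiable and $f_*=\inf f>-\infty$.

**(A.2)** For some $\alpha\in(0,1]$ and $A>0$, we have $\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|\le A\|\mathbf x-\mathbf y\|^\alpha$ for all $\mathbf x,\mathbf y$.

**(A.3)** The stepsize $\gamma_t\ge0$ is $\mathcal F_t$-measurable, $\mathbf g_t$ is $\mathcal F_{t+1}$-measurable, and
$$\mathbb E_t\boldsymbol\delta_t=0,\qquad \mathbb E_t\|\boldsymbol\delta_t\|^2\le\sigma^2+CG_t^2.$$

These cover both the deterministic and the stochastic stepsizes of [1]. Throughout,

$$q=1+\frac1\alpha,\qquad r=\frac{2\rho}{1+\rho},$$

where $\rho>1$ is a summability exponent for the stepsizes. In this section, $K$ denotes a constant that may change from line to line. It depends only on $\alpha,A,\sigma,C,\beta,s$ and $\rho$, and so do the constants in $O(\cdot)$.

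Let $U(\epsilon)$ be the supremum of the $n$ for which there are indices $i_1<j_1<\dots<i_n<j_n$ with $G_{i_k}<\epsilon/2$ and $G_{j_k}>\epsilon$. Put $U^*(\epsilon)=\sup_{\epsilon'\ge\epsilon}U(\epsilon')$.

For a sequence $a$, let $J_\epsilon(a)$ be the supremum of the $n$ for which there are indices $i_1<j_1\le i_2<\dots\le i_n<j_n$ with $\|a_{j_k}-a_{i_k}\|\ge\epsilon$. When $f$ or $\nabla f$ is the argument of $V_u$ or $J_\epsilon$, it stands for the sequence of its values along $(\mathbf x_t)$.

The functional $V_u$ is a seminorm, is nonincreasing in $u$, and satisfies $V_u(a)\le2\|a\|_{\ell^u}$. Moreover,

$$\epsilon^uJ_\epsilon(a)\le V_u(a)^u\le\int_0^\infty u\lambda^{u-1}J_\lambda(a)\,d\lambda.\tag{5}$$

Let $\tau_0=0$, and let $\tau_{k+1}$ be the first $t>\tau_k$ with $\|a_t-a_{\tau_k}\|\ge\epsilon/2$. Every interval $(i,j]$ with $\|a_j-a_i\|\ge\epsilon$ contains one of these times. Hence

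$$(\epsilon/2)^uJ_\epsilon(a)\le\sum_k\|a_{\tau_{k+1}}-a_{\tau_k}\|^u.\tag{6}$$

Sums of this kind always run over the $k$ with $\tau_{k+1}<\infty$.

### 3.2 Bounds in Expectation

**Theorem 1.** *Assume (A.1)–(A.3), and let $1<\rho\le1+\alpha$. There is $\bar\gamma\in(0,1]$, depending only on $\alpha,A,\sigma,C,\beta,s$, with the following property. Suppose that $\gamma_t\le\bar\gamma$ for all $t$ and that*

$$\mathcal E=f(\mathbf x_0)-f_*+\mathbb E\sum_t\gamma_t^{1+\alpha}<\infty.$$

*Then:*

*(i) $\mathbb E\int_0^\infty\epsilon^{1/\alpha}U^*(\epsilon)\,d\epsilon\le K\mathcal E$, and $\mathbb EJ_\epsilon(\nabla f)\le K\mathcal E\epsilon^{-q}$ for every $\epsilon>0$;*

*(ii) if $\alpha<1$, then $\mathbb EV_q(\nabla f)^q\le K\mathcal E$;*

*(iii) $\mathbb EV_r(f)\le K\mathcal E+K\mathcal E^{1/2}\big(\mathbb E\sum_t\gamma_t^\rho\big)^{1/(2\rho)}$.*

For later use, we prove the theorem for recursion (4) started from any bounded $\mathcal F_0$-measurable pair $(\mathbf z_0,\mathbf p_0)$. Define

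$$\mathcal L_t=f(\mathbf z_t)-f_*+\frac{2}{1-\beta}\|\mathbf p_t\|^{1+\alpha},\qquad w_t=\langle\nabla f(\mathbf z_t),\mathbf p_t\rangle.$$

In this generality, $f(\mathbf x_0)-f_*$ is replaced in $\mathcal E$ by $\mathbb E(\mathcal L_0+|w_0|)$. The two expressions agree when $\mathbf p_0=0$.

The first lemma is a form of the energy estimate in [1, Theorem 1].

**Lemma 1.** *Let*

$$e_t=\eta_tG_t^2+\|\mathbf p_t\|^{1+\alpha}+\|\eta_t\mathbf g_t\|^{1+\alpha}+\|\eta_t\boldsymbol\delta_t\|^{1+\alpha}.$$

*If $\bar\gamma$ is small enough and $\gamma_t\le\bar\gamma$ for all $t$, then $\mathbb E\sum_te_t\le K\mathcal E$.*

*Proof.* By (A.2) and Young's inequality,

$$\begin{aligned}\big|f(\mathbf z_{t+1})-f(\mathbf z_t)+\eta_t\langle\nabla f(\mathbf x_t),\mathbf g_t\rangle\big|&\le A\|\eta_t\mathbf g_t\|^{1+\alpha}+A\|\mathbf p_t\|^\alpha\|\eta_t\mathbf g_t\|\\&\le\|\mathbf p_t\|^{1+\alpha}+K\|\eta_t\mathbf g_t\|^{1+\alpha}.\end{aligned}\tag{7}$$

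Convexity gives $\|\mathbf p_{t+1}\|^{1+\alpha}\le\beta\|\mathbf p_t\|^{1+\alpha}+K\|\eta_t\mathbf g_t\|^{1+\alpha}$. By (A.3),

$$\mathbb E_t\big(\|\mathbf g_t\|^{1+\alpha}+\|\boldsymbol\delta_t\|^{1+\alpha}\big)\le K(1+G_t^2).$$

Together these yield

$$\mathbb E_t\mathcal L_{t+1}\le\mathcal L_t-\eta_t(1-K\eta_t^\alpha)G_t^2-\|\mathbf p_t\|^{1+\alpha}+K\eta_t^{1+\alpha}.$$

Choose $\bar\gamma$ so that $\eta_t\le1$ and $K\eta_t^\alpha\le1/2$. Since $\mathcal L_t\ge0$, summation bounds the first two terms of $e_t$. The other two have conditional expectation at most $K(\eta_t^{1+\alpha}+\eta_tG_t^2)$. ∎

Part (i) of the next lemma is the classical inequality of [14, 15]. Part (ii) combines Taylor's estimate [16] with the Skorokhod embedding. We prove both in the form that we need.

**Lemma 2.** *Let $N_t=\sum_{j<t}d_j$ be an $\mathbb R^d$-valued martingale. With constants independent of the dimension:*

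*(i) $\mathbb EV_u(N)^u\le K_u\sum_t\mathbb E\|d_t\|^u$ for $1<u<2$;*

*(ii) $\mathbb EV_2(N)^2\le K\sum_tL_t\,\mathbb E\|d_t\|^2$.*

*Proof.* (i) For a square integrable martingale, (6) and orthogonality give

$$\mathbb EJ_\lambda(N)\le4\lambda^{-2}\sum_t\mathbb E\|d_t\|^2.$$

In general, write $N=N'+N''$, where $N'$ has the differences $d_t1_{\{\|d_t\|\le\lambda\}}$ minus their conditional means. Then $J_\lambda(N)\le J_{\lambda/2}(N')+2V_1(N'')/\lambda$. Therefore

$$\mathbb EJ_\lambda(N)\le\sum_t\mathbb E\Big[\frac{16\|d_t\|^2}{\lambda^2}1_{\{\|d_t\|\le\lambda\}}+\frac{4\|d_t\|}{\lambda}1_{\{\|d_t\|>\lambda\}}\Big].$$

Integrating as in (5) proves (i), with $K_u=16u/(2-u)+4u/(u-1)$.

(ii) By summing over coordinates, we may assume that $N$ is real. Let $B$ be a Brownian motion, and write $B(I)$ for its increment over an interval $I$. Let $Q_n(I)$ be the supremum of $(\sum_lB(I_l)^2)^{1/2}$ over families of at most $n$ nonoverlapping subintervals of $I$.

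*Step 1: $\mathbb EQ_n([0,1])^2\le KL_n$.* For $k\ge0$ and $0\le i<2^k$, let $R_{k,i}$ be the oscillation of $B$ on $[i2^{-k},(i+2)2^{-k}]$. The reflection principle gives $\mathbb P(2^kR_{k,i}^2>y)\le2e^{-y/16}$. With $y_k=32\log(k+2)$, the variable

$$\Xi=\sum_{k,i}\big(R_{k,i}^2-y_k2^{-k}\big)_+$$

therefore has mean at most $32\sum_k(k+2)^{-2}$.

Assign an interval $I$ to the pair $(k,i)$ for which $2^{-k-1}<|I|\le2^{-k}$ and the left endpoint of $I$ lies in $[i2^{-k},(i+1)2^{-k})$. At most two members of a nonoverlapping family receive the same pair. Thus

$$\sum_lB(I_l)^2\le2\Xi+2\sum_ly_{k(I_l)}|I_l|.$$

In the last sum, the intervals with $2^k\le n^2$ contribute at most $KL_n$ in total. Each remaining interval contributes at most $K2^{-k/2}\le K/n$. This proves Step 1.

*Step 2: $\mathbb EQ_n([0,\tau])^2\le KL_n\mathbb E\tau$ for every integrable stopping time $\tau$.* By Minkowski's inequality,

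$$Q_n([0,\tau])\le\sum_{i\in\mathbb Z}1_{\{\tau>2^i\}}Q_n([2^i,2^{i+1}]).$$

The variable $Q_n([2^i,2^{i+1}])$ is independent of the past at time $2^i$. By scaling, its second moment is at most $KL_n2^i$. Replacing these variables by their means gives a sum of at most $K\sqrt{L_n\tau}$. The remaining centered terms are orthogonal, and their second moments add up to at most

$$KL_n\sum_i2^i\mathbb P(\tau>2^i)\le2KL_n\mathbb E\tau.$$

This proves Step 2.

*Step 3.* The Skorokhod embedding [19, Chapter 8] states that a real square integrable martingale $(N_t)_{t\le n}$ with $N_0=0$ has the law of $(B_{\tau_t})_{t\le n}$, for nondecreasing stopping times with $\mathbb E\tau_n=\mathbb EN_n^2$. By Step 2, a martingale with $n$ steps satisfies $\mathbb EV_2(N)^2\le KL_n\mathbb EN_n^2$.

Now cut time into the finite blocks $\{t:2^k\le L_t<2^{k+1}\}$, $k\ge0$. Let $v_k$ be the $2$-variation of $N$ within block $k$, and let $b_k$ be its total increment there. An increment of $N$ consists of at most two pieces inside single blocks and a sum of consecutive $b_k$. Hence

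$$V_2(N)^2\le3\sum_kv_k^2+3\Big(\sum_k|b_k|\Big)^2\le3\sum_kv_k^2+6\sum_k2^kb_k^2.$$

Taking expectations, and applying the bound for finitely many steps to each block, proves (ii). ∎

The following pathwise estimate is a quantitative form of the upcrossing argument of [2, 1]. It applies to every change of the gradient vector.

**Lemma 3.** *For all stepsizes and all $i<j$,*

$$\|\nabla f(\mathbf x_j)-\nabla f(\mathbf x_i)\|^q\le K\sum_{t=i}^je_t+K\max_{i\le t\le j}\|\mathbf M_t-\mathbf M_i\|^{1+\alpha}.\tag{8}$$

*Consequently,*

$$V_q(\nabla f)^q\le K\sum_te_t+KV_{1+\alpha}(\mathbf M)^{1+\alpha}.\tag{9}$$

*Proof.* Let $h=\|\nabla f(\mathbf x_j)-\nabla f(\mathbf x_i)\|>0$. At least one of $G_i$ and $G_j$ is $h/2$ or more. Start at such an endpoint and move toward the other one. Stop at the first index where the gradient differs from its starting value by at least $h/4$. This produces $i\le k<l\le j$ with

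$$\|\nabla f(\mathbf x_l)-\nabla f(\mathbf x_k)\|\ge h/4,\qquad G_t\ge h/4\quad(k<t<l).$$

By (A.2) and (4),

$$\Big(\frac h{4A}\Big)^{1/\alpha}\le\|\mathbf x_l-\mathbf x_k\|\le\frac4h\sum_{k<t<l}\eta_tG_t^2+R,$$

where $R=\eta_kG_k+\|\mathbf p_k\|+\|\mathbf p_l\|+\|\mathbf M_l-\mathbf M_k\|$.

One of the two terms on the right is at least half of the left side. So either $h^q\le K\sum_{t=i}^je_t$ or $h^q\le KR^{1+\alpha}$. Since $(\eta_kG_k)^{1+\alpha}\le2e_k$, both cases give (8). Summing (8) over a partition counts each $e_t$ at most twice, which gives (9). ∎

*Proof of Theorem 1.* Part (ii) follows from (9), Lemma 1 and Lemma 2(i).

For (i), we first note that any increasing sequence of stopping times satisfies

$$\mathbb E\sum_k\|\nabla f(\mathbf x_{\tau_{k+1}})-\nabla f(\mathbf x_{\tau_k})\|^q\le K\mathcal E.\tag{10}$$

For $\alpha<1$ this follows from (ii). For $\alpha=1$, use (8) and apply Doob's inequality to the martingales with differences $\eta_t\boldsymbol\delta_t1_{\{\tau_k\le t<\tau_{k+1}\}}$. The expected maxima in (8) then add up to at most $4\sum_t\mathbb E\|\eta_t\boldsymbol\delta_t\|^2\le K\mathcal E$.

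The bound on $J_\epsilon(\nabla f)$ follows from (6) and (10). To count upcrossings at all levels at once, take $\tau_0=0$ and

$$\tau_{k+1}=\inf\{t>\tau_k:\|\nabla f(\mathbf x_t)-\nabla f(\mathbf x_{\tau_k})\|>G_{\tau_k}/4\}.$$

Put $h_k=\|\nabla f(\mathbf x_{\tau_{k+1}})-\nabla f(\mathbf x_{\tau_k})\|$. On $[\tau_k,\tau_{k+1})$ we have $\frac34G_{\tau_k}\le G_t\le\frac54G_{\tau_k}$.

Suppose that $i<j$, $G_i<\epsilon/2$ and $G_j>\epsilon$. Then $i$ and $j$ lie in different such intervals. The interval containing $j$ therefore begins at some $\tau_{k+1}\in(i,j]$, and

$$\epsilon<G_j\le\tfrac54G_{\tau_{k+1}}\le\tfrac54(G_{\tau_k}+h_k)\le7h_k.$$

Different upcrossings at the same level give different $k$. Hence $U^*(\epsilon)\le\#\{k:7h_k>\epsilon\}$. Integrating against $\epsilon^{q-1}d\epsilon$ and using (10) completes the proof of (i).

For (iii), define

$$\zeta_t=\eta_t\langle\nabla f(\mathbf x_t),\boldsymbol\delta_t\rangle,\qquad Z_t=\sum_{j<t}\zeta_j1_{\{G_j\le1\}},\qquad e_t'=e_t+|\zeta_t|1_{\{G_t>1\}}.$$

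On $\{G_t>1\}$ we have $\mathbb E_t|\zeta_t|\le K\eta_tG_t^2$. Thus $\mathbb E\sum_te_t'\le K\mathcal E$.

From (7), (4), (A.2) and Young's inequality,

$$\begin{aligned}f(\mathbf z_{t+1})-f(\mathbf z_t)&=-(Z_{t+1}-Z_t)+O(e_t'),\\ f(\mathbf x_t)-f(\mathbf z_t)&=-w_t+O(e_t),\\ w_{t+1}&=\langle\nabla f(\mathbf z_t),\mathbf p_{t+1}\rangle+O(e_t)=\beta w_t+\kappa(Z_{t+1}-Z_t)+O(e_t').\end{aligned}$$

The $\ell^r$ norm of the differences of $Z$ is at most $V_r(Z)$. Since $\beta<1$, the last line gives

$$\|w\|_{\ell^r}\le K\Big(|w_0|+V_r(Z)+\sum_te_t'\Big).$$

The first two lines then give the same bound for $V_r(f)$.

It remains to bound $V_r(Z)$. We have $1<r<2$ and $r/(2-r)=\rho$. Lemma 2(i), (A.3) and Hölder's inequality yield

$$\mathbb EV_r(Z)^r\le K\,\mathbb E\sum_t(\eta_tG_t)^r\le K\Big(\mathbb E\sum_t\eta_tG_t^2\Big)^{r/2}\Big(\mathbb E\sum_t\eta_t^\rho\Big)^{1-r/2}.$$

Since $1/r-1/2=1/(2\rho)$, Jensen's inequality and Lemma 1 give (iii). ∎

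*Remark.* The last display explains why the cost is more regular than a general supermartingale. Its noise at time $t$ has size $\eta_tG_t$, the geometric mean of $\eta_t$ and the summable quantity $\eta_tG_t^2$.

### 3.3 Almost Sure Bounds

**Theorem 2.** *Assume (A.1)–(A.3), and let $1<\rho\le1+\alpha$. Almost surely on the event $\{\sum_t\gamma_t^\rho<\infty\}$:*

*(i) $\int_0^\infty\epsilon^{1/\alpha}U^*(\epsilon)\,d\epsilon<\infty$;*

*(ii) $V_r(f)<\infty$;*

*(iii) if $\alpha<1$, then $V_q(\nabla f)<\infty$.*

*If $\alpha=1$, then $V_2(\nabla f)<\infty$ almost surely on $\{\sum_t\gamma_t^2L_t<\infty\}$.*

*Proof.* We localize the stepsizes, an idea also used in [1, Section 4]. Fix integers $T$ and $n$, and let $\Omega_{T,n}=\{\|\mathbf z_T\|+\|\mathbf p_T\|\le n\}$. For $t\ge T$, let $\chi_t$ be the indicator of the event

$$\Omega_{T,n}\cap\Big\{\sum_{j=T}^t\gamma_j^\rho\le\bar\gamma^\rho\Big\}\in\mathcal F_t.$$

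Restart (4) at time $T$, from $(\mathbf z_T,\mathbf p_T)$ on $\Omega_{T,n}$ and from zero elsewhere. Use stepsizes $\chi_t\gamma_t$ and noise $\chi_t\boldsymbol\delta_t$. This process agrees with the original one as long as $\chi_t=1$, and it satisfies (A.3). Lemma 1 and Theorem 1 apply to it, with finite right-hand sides.

Every sample path with $\sum\gamma_t^\rho<\infty$ has $\chi_t\equiv1$ for some $T$ and $n$. Restoring the first $T$ terms preserves finiteness of the variations. It adds at most $T$ upcrossings at each level, and none when $\epsilon>2\max_{t\le T}G_t$. This proves (i)–(iii), and also

$$\sum_te_t<\infty\quad\text{a.s. on }\Big\{\sum_t\gamma_t^{1+\alpha}<\infty\Big\}.\tag{11}$$

Now let $\alpha=1$, and work on the event $\{\sum\gamma_t^2L_t<\infty\}$. By (ii) with $\rho=2$, the cost is bounded along the path. So is the gradient, because $G_t^2\le2A(f(\mathbf x_t)-f_*)$. Hence the sums

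$$\Lambda_t=\sum_{j\le t}L_j\eta_j^2(\sigma^2+CG_j^2)$$

are bounded. For each $n$, apply Lemma 2(ii) to the differences $\eta_t\boldsymbol\delta_t1_{\{\Lambda_t\le n\}}$. It follows that $V_2(\mathbf M)<\infty$ almost surely on the event. Now use (9) and (11). ∎

**Corollary 1.** *Under the hypotheses of Theorem 2, almost surely on $\{\sum_t\gamma_t^\rho<\infty\}$,*

$$U(\epsilon)=o(\epsilon^{-q}),\qquad J_\epsilon(f)=o(\epsilon^{-r})\qquad(\epsilon\to0).$$

*Proof.* Since $U^*$ is nonincreasing,

$$\epsilon^qU^*(\epsilon)\le q\int_0^\epsilon\lambda^{q-1}U^*(\lambda)\,d\lambda\to0.$$

Let $v_T$ be the $r$-variation of $(f(\mathbf x_t))_{t\ge T}$. The $r$-th power of the variation is superadditive over time intervals, so $V_r(f)<\infty$ implies $v_T\to0$. Finally, $J_\epsilon(f)\le T+\epsilon^{-r}v_T^r$. ∎

*Remark.* Theorem 2 recovers the convergence of the cost and the gradient proved in [1]. Finite variation makes $f(\mathbf x_t)$ converge. If also $\sum\gamma_t=\infty$, then (11) gives $\liminf G_t=0$, and part (i) then forces $G_t\to0$.

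## 4 Sharpness of the Exponents and Stepsize Conditions

All examples in this section are one-dimensional, and $\beta$ and $s$ are arbitrary but fixed. The positive constants $c$ and $K$ may now depend on the example.

### 4.1 The Number of Upcrossings

The first example shows that Theorem 2(i) is exact. It needs no noise, and faster decay of the stepsizes does not remove it.

**Theorem 3.** *Let $\alpha\in(0,1]$, and let the stepsizes be deterministic, with $\gamma_t\to0$ and $\sum\gamma_t=\infty$. Let $\varphi:(0,1]\to[0,\infty)$ be nonincreasing, with*

$$\int_0^1\epsilon^{1/\alpha}\varphi(\epsilon)\,d\epsilon<\infty.$$

*There is a cost satisfying (A.1) and (A.2) for which method (3), with exact gradients and $x_0=0$, has $U(\epsilon)\ge\varphi(\epsilon)$ for all $0<\epsilon\le1/4$.*

*Proof.* Form a list $h_1\ge h_2\ge\cdots$ in which $2^{2-j}$ occurs $1+\lceil\varphi(2^{-j-1})\rceil$ times, for each $j\ge2$. The integral condition gives $\sum_kh_k^q<\infty$.

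For any cost with $0\le-f'\le1$, recursion (4) gives

$$0\le z_{t+1}-z_t\le\eta_t,\qquad |p_t|\le|\kappa|\sum_{j<t}\beta^{t-1-j}\eta_j.$$

Both quantities are thus bounded by a positive sequence $b_t\downarrow0$ that does not depend on the cost. Choose integers $T_k\ge1$ and numbers $\mu_k$ such that

$$b_{T_k}\le\frac{h_k^{1/\alpha}}4,\qquad 0<\mu_k<\min\Big\{2^{-k},\ \frac{h_k}{16},\ \frac1{b_0T_k}\Big\}.$$

Define a continuous, piecewise linear function $\lambda$, equal to $\mu_1$ on $(-\infty,0]$. For $k=1,2,\dots$ in turn, it does the following:

1. It stays at $\mu_k$ on a plateau of length $3b_0+1$.
2. It rises to $h_k$ over a length $h_k^{1/\alpha}$.
3. It falls to $\mu_{k+1}$ over the same length.

We have $0<\lambda\le1$, and each linear piece is $\alpha$-Hölder with constant $1$. An interval of length less than $1$ meets at most two nonconstant pieces. So $\lambda$ is $\alpha$-Hölder with constant $2$. It is also integrable on $[0,\infty)$. Put $f(x)=\int_x^\infty\lambda$.

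The sequence $z_t$ increases to infinity. Otherwise $x_t$ would be bounded, $\lambda(x_t)$ would be bounded away from zero, and $\sum\eta_t=\infty$ would give a contradiction.

Let $[a,a+3b_0+1]$ be the $k$-th plateau. When $z_t$ first reaches $a+b_0$, it is at most $a+2b_0$. As long as $z_t\in[a+b_0,a+2b_0+1]$, the point $x_t$ lies on the plateau. During this period $G_t=\mu_k$ and $z_{t+1}-z_t<1/T_k$.

Consequently, the first time $t$ at which $z_t$ reaches the $k$-th peak exceeds $T_k$. At that time $x_t$ is within $2b_{T_k}\le h_k^{1/\alpha}/2$ of the peak, so $G_t\ge h_k/2$.

For $2^{-j-1}\le\epsilon\le2^{-j}$, every $k$ with $h_k=2^{2-j}$ therefore contributes an upcrossing from $\epsilon/2$ to $\epsilon$. Thus $U(\epsilon)\ge\varphi(2^{-j-1})\ge\varphi(\epsilon)$. ∎

Taking $\varphi(\epsilon)=\epsilon^{-q}(2-\log\epsilon)^{-2}$ gives a run with $V_u(\nabla f)=\infty$ for every $1\le u<q$.

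### 4.2 The Gradient When $\alpha<1$

The remaining examples use the *Gaussian oracle* $g_t=f'(x_t)+\xi_t$, where $\xi_t$ is standard normal and independent of $\mathcal F_t$. By (4),

$$x_t=x_0-\sum_{j<t}\theta_{t-1-j}\,\eta_jg_j,\qquad \theta_i=1+\kappa\beta^i.\tag{12}$$

Here $\theta_0=(1-\beta)(1+\beta s)>0$. All the $\theta_i$ lie between $\theta_-=\min(1,\theta_0)$ and $\theta_+=\max(1,\theta_0)$.

Given $\mathcal F_t$, the point $x_{t+1}$ is normal with standard deviation $\theta_0\eta_t$. In particular,

$$\mathbb P_t\big(|x_{t+1}-x_t|\ge\theta_0\eta_t\big)\ge1/4.\tag{13}$$

**Theorem 4.** *For each $\alpha\in(0,1)$ there is a coercive cost satisfying (A.1) and (A.2) with the following property. With the Gaussian oracle, any nonnegative $\mathcal F_t$-measurable stepsizes and any $u\ge1$,*

$$V_u(\nabla f)=\infty\quad\text{a.s. on }\Big\{\sum_t\gamma_t^{\alpha u}=\infty\Big\}.$$

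*For this problem, the events $\{V_q(\nabla f)<\infty\}$ and $\{\sum_t\gamma_t^{1+\alpha}<\infty\}$ therefore coincide almost surely.*

We use the following form of Lévy's conditional Borel–Cantelli lemma.

**Lemma 4.** *Let $W_t\ge0$ be $\mathcal F_{t+1}$-measurable and let $a_t\ge0$ be $\mathcal F_t$-measurable. If $\mathbb P_t(W_t\ge a_t)\ge c>0$ for all $t$, then $\sum W_t=\infty$ almost surely on $\{\sum a_t=\infty\}$.*

*Proof.* The martingale with differences $\min(W_t,1)-\mathbb E_t\min(W_t,1)$ has bounded increments. Almost surely, it therefore does not tend to $-\infty$ [19, Chapter 4]. Now use $\mathbb E_t\min(W_t,1)\ge c\min(a_t,1)$. ∎

*Proof of Theorem 4.* We use a Weierstrass series. Choose $b>1$ so large that

$$\frac{\pi}{b^{1-\alpha}-1}+\frac2{b^\alpha-1}\le1,$$

and put

$$f(x)=\log\cosh x-\sum_{n\ge1}b^{-n(1+\alpha)}\cos(b^nx).$$

This cost is coercive, and $f'(x)=\tanh x+\sum_{n\ge1}b^{-n\alpha}\sin(b^nx)$ is bounded. Splitting the series where $b^n|x-y|$ reaches $1$ shows that $f'$ is $\alpha$-Hölder.

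If $x$ and $y$ are consecutive extreme points of $\sin(b^n\,\cdot)$, then

$$|f'(x)-f'(y)|\ge2b^{-n\alpha}-\pi b^{-n}\sum_{m=0}^{n-1}b^{m(1-\alpha)}-2\sum_{m>n}b^{-m\alpha}\ge b^{-n\alpha}.$$

The term $m=0$ accounts for $\tanh$. Hence $f'$ oscillates by at least $ch^\alpha$ on every interval of length $h\le1$.

Fix any real number $a$. Such an interval contains a point where $|f'-a|\ge ch^\alpha/2$. By Hölder continuity, $|f'-a|\ge ch^\alpha/4$ on a fixed proportion of the interval. Longer intervals can be cut into unit pieces. So on every interval of length $h>0$, a fixed proportion of the points satisfy $|f'-a|\ge c\min(h,1)^\alpha$.

When $\eta_t>0$, take $a=f'(x_t)$ and $h=\theta_0\eta_t$. The conditional density of $x_{t+1}$ is at least $c/h$ on some interval of length $h$. Therefore

$$\mathbb P_t\big(|f'(x_{t+1})-f'(x_t)|\ge c\min(\gamma_t,1)^\alpha\big)\ge c.$$

This also holds when $\eta_t=0$. Lemma 4 gives $\sum_t|f'(x_{t+1})-f'(x_t)|^u=\infty$ almost surely on $\{\sum\gamma_t^{\alpha u}=\infty\}$. The last assertion follows from Theorem 2(iii), since $\alpha q=1+\alpha$. ∎

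### 4.3 The Cost

**Theorem 5.** *Let $1<\rho\le2$ and $r=2\rho/(1+\rho)$. Let the stepsizes be deterministic and nonincreasing, with $\sum\gamma_t^\rho=\infty$. There is a positive convex cost with a bounded Lipschitz derivative for which, with the Gaussian oracle and $x_0=0$,*

$$\sum_t|f(x_{t+1})-f(x_t)|^r=\infty\quad\text{a.s.}$$

*This cost satisfies (A.1), and it satisfies (A.2) for every $\alpha\in(0,1]$.*

The proof builds a slope along which the Hölder inequality in the proof of Theorem 1(iii) is nearly an equality. We do not need to track the position of the iterates. If they lag behind schedule, they see a steeper slope. If they run ahead, they must have seen a steep slope earlier.

*Proof.* Put

$$P_t=\sum_{j\le t}\eta_j^\rho,\qquad S_t=\sum_{j\le t}\eta_j^2,\qquad H_t=\eta_t^{(\rho-1)/2}P_t^{-1/r},\qquad X_t=\sum_{j\le t}\eta_jH_j.$$

Since $P_t\to\infty$ and $2/r>1$, the Abel–Dini theorem gives

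$$\sum_t\eta_tH_t^2=\sum_t\frac{\eta_t^\rho}{P_t^{2/r}}<\infty,\qquad \sum_t(\eta_tH_t)^r=\sum_t\frac{\eta_t^\rho}{P_t}=\infty.\tag{14}$$

In particular, $X_t\to\infty$. Both $\eta_t$ and $H_t$ are nonincreasing, so $X_t\ge t\eta_tH_t$.

*The cost.* Let $K_0=1+2|\kappa|/(1-\beta)$ and $Y_t=K_0(2X_t+S_t^{2/3})$. Since $S_t\le KP_t$, we have $H_t\le KS_t^{-1/r}$. Also $S_t^{2/3}-S_{t-1}^{2/3}\le\eta_t^2S_t^{-1/3}$. Thus

$$\sum_{t\ge1}H_t(Y_t-Y_{t-1})\le K\sum_t\eta_tH_t^2+K\sum_t\eta_t^2S_t^{-1/3-1/r}<\infty,\tag{15}$$

because $1/3+1/r\ge13/12$.

Let $\lambda_0$ equal $H_0$ on $(-\infty,Y_0]$ and $H_t$ on $(Y_{t-1},Y_t]$. Define

$$\lambda(x)=\int_0^\infty e^{-y}\lambda_0(x-y)\,dy,\qquad f(x)=\int_x^\infty\lambda(y)\,dy.$$

By (15), $f$ is finite. We have $\lambda_0\le\lambda\le H_0$, and $\lambda'=\lambda_0-\lambda\in[-\lambda,0]$ almost everywhere. So $f$ is positive and convex, with a bounded Lipschitz derivative. Moreover,

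$$|f(y)-f(x)|\ge he^{-h}\lambda(x)\qquad\text{whenever }|y-x|\ge h>0.\tag{16}$$

*The trajectory.* Write $D_t=\sum_{j<t}\eta_j\lambda(x_j)$ and $M_t^*=\max_{j\le t}|M_j|$. By (4),

$$x_t=D_t-M_t-p_t,\qquad |p_t|\le|\kappa|D_t+\frac{2|\kappa|}{1-\beta}M_t^*.$$

Hence $x_t\le K_0(D_t+M_t^*)$.

Almost surely, $M_t^*\le X_t+S_t^{2/3}$ for all large $t$. Indeed, if $S_t$ is bounded, then $M_t$ converges while $X_t\to\infty$. Otherwise, $\sum\eta_t^2S_t^{-4/3}<\infty$, and Kolmogorov's strong law gives $M_t^*=o(S_t^{2/3})$.

For each large $t$ there are now two cases.

- If $D_t\le X_t$, then $x_t\le Y_t$, so $\lambda(x_t)\ge H_t$.
- If $D_t>X_t$, then $D_t/t\ge\eta_tH_t$.

In both cases,

$$(\eta_tH_t)^r\le(\eta_t\lambda(x_t))^r+(D_t/t)^r.$$

Hardy's inequality [20, Theorem 326] gives

$$\sum_{t\ge1}(D_t/t)^r\le\Big(\frac r{r-1}\Big)^r\sum_{t\ge0}(\eta_t\lambda(x_t))^r.$$

By (14), we conclude that $\sum_t(\eta_t\lambda(x_t))^r=\infty$ almost surely.

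Finally, (13), (16) and $\eta_t\le\eta_0$ show that $|f(x_{t+1})-f(x_t)|\ge c\eta_t\lambda(x_t)$ with conditional probability at least $1/4$. Lemma 4 finishes the proof. ∎

### 4.4 Lipschitz Gradients

For $\alpha=1$, the quadratic cost shows that both the exponent $4/3$ and the iterated logarithm are needed.

**Theorem 6.** *Let $f(x)=x^2/2$, with the Gaussian oracle and deterministic nonincreasing stepsizes.*

*(i) If $u\ge1$ and $\sum_t\gamma_t^{3u/2}=\infty$, then $V_u(f)=\infty$ almost surely.*

*(ii) If $\sum_t\gamma_t^2L_t=\infty$, then $V_2(\nabla f)=\infty$ almost surely.*

For (ii) we use the following case of a theorem of Lewko and Lewko [18], which refines [17]. If $R_t=\sum_{j<t}\xi_j$ with independent standard normal $\xi_j$, then

$$\frac{V_2\big((R_t)_{t\le n}\big)^2}{2n\log\log n}\to1\quad\text{a.s.}\tag{17}$$

*Proof.* (i) The hypothesis implies $\sum\eta_t=\infty$. By (12), $x_t$ is an affine function of the noise. For $j<t$, write its coefficient of $\xi_j$ as $-\eta_ja_{t,j}$. Then

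$$a_{t,j}=\theta_{t-1-j}-\sum_{j<i<t}\theta_{t-1-i}\,\eta_ia_{i,j}.$$

Put $c_0=\theta_-/(2\theta_+^2)$. Induction on $t$ gives $\theta_-/2\le a_{t,j}\le\theta_+$ whenever $\sum_{j<i<t}\eta_i\le c_0$.

For large $t$, consider the indices $j\le t$ with $\sum_{j<i\le t}\eta_i\le c_0$. The corresponding $\eta_j$ add up to more than $c_0$, and each is at least $\eta_t$. For these $j$, the coefficient of $\xi_j$ in $x_{t+1}+x_t$ has modulus at least $\theta_-\eta_j/2$. Therefore

$$\operatorname{Var}(x_{t+1}+x_t)\ge c\eta_t.$$

We also have $\operatorname{Var}(x_{t+1}-x_t)\ge\theta_0^2\eta_t^2$. Both variables are normal, and their product is $2(f(x_{t+1})-f(x_t))$. So there is $t_0$ such that, for every $\epsilon>0$ and some $c_\epsilon>0$,

$$\mathbb P\big(|f(x_{t+1})-f(x_t)|<c_\epsilon\eta_t^{3/2}\big)\le\epsilon\qquad(t\ge t_0).$$

Give the index $t$ the weight $\eta_t^{3u/2}$. By Markov's inequality, with probability at least $1-2\epsilon$, the indices in $[t_0,n]$ at which this event occurs carry at most half of the total weight. In that case

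$$V_u(f)^u\ge\tfrac12c_\epsilon^u\sum_{t=t_0}^n\eta_t^{3u/2}.$$

Let $n\to\infty$ and then $\epsilon\to0$.

(ii) Here $\nabla f(x_t)=x_t$. If $\sum\gamma_t^2=\infty$, the claim follows from (13) and Lemma 4. Assume that $\sum\gamma_t^2<\infty$. Monotonicity then gives $\eta_t\le Kt^{-1/2}$.

Divide each range $[4^k,4^{k+1})$ into $3\cdot2^k$ cells of $2^k$ consecutive indices. For a cell $I$, let $v_I$ be the $2$-variation of the partial sums of $(\eta_t\xi_t)_{t\in I}$. By (4),

$$M_j-M_i=-(x_j-x_i)-(p_j-p_i)-\sum_{i\le t<j}\eta_tx_t.$$

Each cell has $\sum_{t\in I}\eta_t\le K$. The Cauchy–Schwarz inequality therefore gives $(\sum_I\eta_t|x_t|)^2\le K\sum_I\eta_tx_t^2$. It follows that

$$\sum_Iv_I^2\le KV_2(\nabla f)^2+K\sum_te_t.\tag{18}$$

The last sum is finite almost surely by (11).

Let $I$ be a cell in the $k$-th range. The vector $(\eta_t\xi_t)_{t\in I}$ has the law of $\eta_{4^{k+1}}(\xi_t)_{t\in I}$ plus an independent symmetric vector. Every seminorm satisfies $\max(\|a+b\|,\|a-b\|)\ge\|a\|$. Together with (17), this gives

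$$\mathbb P\big(v_I^2\ge\eta_{4^{k+1}}^2\,2^k\log k\big)\ge1/4$$

for all large $k$.

The $v_I$ are independent. The sum of their thresholds is a tail of the series $3\sum_k4^k\eta_{4^{k+1}}^2\log k$. This series diverges, by monotonicity and $\sum\gamma_t^2L_t=\infty$. Lemma 4, applied along the cells, gives $\sum_Iv_I^2=\infty$ almost surely. Now (18) proves the claim. ∎

Fix $\alpha$, $\beta$, $s$ and a deterministic stepsize sequence. Call a property *guaranteed* if it holds almost surely for every cost and oracle satisfying (A.1)–(A.3), from every initial point. Theorems 2 and 4–6 give the following characterizations.

**Corollary 2.** *Let the stepsizes be deterministic.*

*(i) For $\alpha<1$, the property $V_{1+1/\alpha}(\nabla f)<\infty$ is guaranteed if and only if $\sum\gamma_t^{1+\alpha}<\infty$.*

*(ii) For $\alpha=1$ and nonincreasing stepsizes, $V_2(\nabla f)<\infty$ is guaranteed if and only if $\sum\gamma_t^2L_t<\infty$.*

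*(iii) For $1<\rho\le1+\alpha$ and nonincreasing stepsizes, $V_{2\rho/(1+\rho)}(f)<\infty$ is guaranteed if and only if $\sum\gamma_t^\rho<\infty$.*

**Example 1.** Each of the following stepsize sequences satisfies the hypotheses of [1].

- Let $\gamma_t=(t+1)^{-a}$, with $1/(1+\alpha)<a<1$. Finite $u$-variation of the cost is guaranteed exactly when $u>2/(1+a)$.

- Let $\gamma_t=(t+2)^{-1/(1+\alpha)}/\log(t+2)$. Finite $u$-variation of the cost is guaranteed exactly when $u\ge(2+2\alpha)/(2+\alpha)$. By (5), the same exponent is optimal for $J_\epsilon(f)$. When $\alpha=1$, the cost $x^2/2$ with the Gaussian oracle has $V_u(f)=\infty$ almost surely for every $1\le u<4/3$.

- Let $\alpha=1$, and take a nonincreasing sequence with $\gamma_t^{-2}=t\log t\,(\log\log t)^2$ for large $t$. On $x^2/2$ with the Gaussian oracle, the gradient almost surely tends to zero but has infinite $2$-variation.

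## 5 Conclusion and Discussion

The hypotheses of Wang and Tang give more than convergence. They bound the upcrossings of the gradient norm through an exact integral test, and they give the cost finite variation of the optimal order $(2+2\alpha)/(2+\alpha)$. For $\alpha<1$, their summability condition is exactly the one that guarantees finite $(1+1/\alpha)$-variation of the gradient. At $\alpha=1$, an extra iterated logarithm is needed. Fixed momentum parameters affect none of these thresholds.

The necessity statements concern finite variation. We do not claim that the same conditions are necessary for convergence alone. The converses in Theorems 5 and 6 use monotone deterministic stepsizes, and we have not found the exact conditions for irregular ones. The costs in Theorems 3 and 5 have no minimizer. In particular, we leave open whether coercivity lowers the variation exponent of the cost when $\alpha<1$.
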